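\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SPD}{\mathbb S_{++}}
\newcommand{\dai}{d_{\mathrm{AI}}}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\bn}{\mathbf n}
\newcommand{\bc}{\mathbf c}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\ccap}{\overline{\operatorname{cap}}}
\newcommand{\cond}{\operatorname{cond}}
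\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{The Visible Capacity of Kronecker Geometry:\\
Exact Threshold, Eigenflag Obstruction, and Universal Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structured optimizer meets a visible target \(R\) through a channel \(A\)
when its family contains a cometric \(P\) with \(A^\top PA=R\).
\citet{li2026information} characterized this condition for diagonal and block
families, but not for Kronecker or tensor families.  We determine how many
visible dimensions the latter can control.  For two factors of sizes \(a\)
and \(b\), some channel makes every positive definite \(m\times m\) target
realizable if and only if \(m\le\max\{a,b\}\) or \((m-a+1)(m-b+1)<m\).  When
\(a=b=n\ge2\), the largest such \(m\) is
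\(n+\lfloor(\sqrt{4n-7}-1)/2\rfloor\), whereas counting parameters would allow
about \(\sqrt2\,n\).  One dimension higher, every channel has targets
arbitrarily far from its image in the affine-invariant metric.  For any number
of factors of any sizes, a majorization condition gives the threshold to
within one.  For \(k\) factors of size \(n\) it is
\(n+(k-1)\sqrt{2(n-1)/k}+O(1)\), with an absolute error term.  The lower bound
on the error comes from the eigenspaces of ill-conditioned targets.  The
matching channels are explicit and store the regression coefficients of a
target in invisible directions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Kronecker products are a standard compromise between diagonal and full
preconditioning.  K-FAC uses two factors for a weight matrix
\citep{martens2015kfac}, and Shampoo uses one factor for each mode of a tensor
\citep{gupta2018shampoo}.  Such products form a very small part of the cone
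\(\SPD^d\) of positive definite matrices.  The data, however, may test a
cometric only on a subspace of much smaller dimension.

\citet{li2026information} formalizes this with a channel
\(A\in\R^{d\times m}\) of full column rank and a visible target
\(R\in\SPD^m\).  In the full cone, \(A^\top PA=R\) is always solvable, and that
paper finds the solution nearest to a reference in the affine-invariant
Riemannian metric (AIRM).  For diagonal and block families it reduces
solvability to membership in the relative interior of a closed convex cone.
It notes that Kronecker and tensor families fall outside this analysis.  We
ask how far unrestricted completion extends to them:

\begin{quote}
Up to what visible dimension can a Kronecker family realize every target, and
how large is the error beyond that dimension?
\end{quote}

There are two natural guesses for a product of two \(n\times n\) factors.  One
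factor alone controls \(n\) dimensions, and a block family never does better
than its largest block, which suggests \(m=n\).  The two factors have about
\(n^2\) parameters, which suggests \(m\approx\sqrt2\,n\).  Both guesses are
wrong.  The answer is
\begin{equation}
  \capa(n,n)=n+\left\lfloor\frac{\sqrt{4n-7}-1}{2}\right\rfloor,
  \qquad n\ge2.
  \label{eq:intro-square}
\end{equation}
For instance, two \(4\times4\) factors realize every \(5\times5\) target
through one fixed channel, while two \(100\times100\) factors stop at
\(m=109\).

The parameter count fails because of ill-conditioned targets.  When the
leading eigenvalues of \(A^\top PA\) are widely separated, its leading
eigenspaces are nearly spanned by images of product vectors.  These product
vectors can be chosen so that each one after the first uses at most one new
factor vector.  Each further eigenvector therefore brings about \(n\)
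parameters, however many factors there are.  The surplus from the first
eigenvector has to pay for all later deficits, and this balance produces the
term of order \(\sqrt n\).

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
  \item \emph{Exact two-factor capacity.}  We find the threshold for every
  pair of factor sizes.  Exact realization and realization within bounded
  AIRM error have the same threshold (Theorem~\ref{thm:two}).
  \item \emph{All tensor formats.}  A majorization condition determines both
  thresholds to within one for every list of factor sizes
  (Theorem~\ref{thm:all}).
  \item \emph{Lower bounds for every channel.}  When that condition fails,
  almost every eigenbasis carries targets whose best relative condition number
  diverges at a power rate.  At a somewhat larger dimension, the best
  Kronecker cometric gains only a constant factor over the identity on
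  generic two-level targets (Theorem~\ref{thm:obstruction}).
  \item \emph{Matching constructions.}  We give explicit channels that realize
  every target with strictly positive definite factors
  (Theorems~\ref{thm:two-construction} and~\ref{thm:many-construction}).
\end{enumerate}

\paragraph{Scope.}
We study one real Kronecker product.  The channel is fixed before the target
is chosen.  The lower bounds apply to all channels, including those produced
by data.  The constructions show that these bounds are sharp over all
channels; they do not show that a typical channel attains them.

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:capacity} states the capacity theorems.
Sections~\ref{sec:obstruction} and~\ref{sec:channels} give the obstruction
and the constructions from which they follow.  The appendices contain the
proofs.

\section{Related Work}
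\label{sec:related}

\paragraph{Visible completion.}
The closest work is \citet{li2026information}, from which we take the channel
model and the realization problem.  Its Theorems~7.1 and~7.3 rely on the fact
that diagonal and block families are convex cones.  The Kronecker family is
not convex, and our obstruction is a dimension bound on a flag manifold in
place of a separating functional.

\paragraph{Kronecker geometry in the ambient cone.}
\citet{mccormack2023} develop the information geometry of Kronecker
covariances, and \citet{song2023} study the limits of separable covariance
models.  \citet{li2026structured} compares the AIRM projection onto the
Kronecker family with the best Kronecker preconditioner.  In these problems
the full matrix is prescribed.  Here only a compression is prescribed, and
our constructions depend on the freedom that remains.

\paragraph{Matrix products and tensor marginals.}
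The map \((X,Y)\mapsto A^\top(X\otimes Y)A\) is a completely positive matrix
product, a class studied by \citet{evert2026}.  We determine the output sizes
for which a product of this form can be onto.  If \(A\) is read as a tensor
with one visible mode, its image consists of the marginals on that mode
obtainable by acting on the other modes.  Tensor scaling
\citep{burgisser2018} acts on every mode whose marginal is prescribed, so
only the spectra of the targets matter there.  In our problem the visible
mode is not acted on, and the eigenvectors cause the obstruction.

\paragraph{Tools.}
Lemma~\ref{lem:staircase} is a multilinear form of the Borel-fixedness of
generic initial ideals \citep[Section~15.9]{eisenbud1995}, as used in colored
algebraic shifting \citep{babson2006}; we include a direct proof.  The
splitting \eqref{eq:chordal} is the simplest case of the chordal decomposition
of \citet{agler1988}.  Letting one tensor factor specify a linear map applied
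to another is the idea behind programmable gate arrays \citep{nielsen1997}.
We know of no earlier determination of the capacities defined below.

\section{Visible Capacity of Kronecker Families}
\label{sec:capacity}

A format is a list \(\bn=(n_1,\ldots,n_k)\) of positive integers.  Put
\(d=\prod_\ell n_\ell\).  A channel is a matrix \(A\in\R^{d\times m}\) of rank
\(m\), and its visible Kronecker image is
\begin{equation}
  \Kcal_A=\left\{A^\top(P_1\otimes\cdots\otimes P_k)A:
  P_\ell\in\SPD^{n_\ell}\right\}.
  \label{eq:image}
\end{equation}
This set is invariant under positive scaling.  We write
\(\dai(R,S)=\lVert\log(R^{-1/2}SR^{-1/2})\rVert_F\), and \(\cond(R^{-1}S)\)
for the ratio of the extreme eigenvalues of \(R^{-1}S\).

\begin{definition}[Universal channels and capacity]
The channel \(A\) is \emph{universal} if \(\Kcal_A=\SPD^m\).  It is
\emph{coarsely universal} if \(\sup_{R\in\SPD^m}\dai(R,\Kcal_A)<\infty\).
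The largest \(m\) for which such a channel exists is denoted by
\(\capa(\bn)\) in the first case and by \(\ccap(\bn)\) in the second.
\end{definition}

Universality says that the visible restricted complexity of
\citet[Section~7]{li2026information} is finite for every target.  By
Theorem~5.2 of that paper, \(\dai(R,\Kcal_A)\) is also the distance between
the Kronecker family and the whole fiber \(\{P:A^\top PA=R\}\).

\begin{remark}[One factor and one block]
\label{rem:trivial}
If \(m\le n_1\), the channel \(A_0\otimes e_1\otimes\cdots\otimes e_1\) is
universal, where \(A_0\) consists of \(m\) columns of \(I_{n_1}\).  Thus every
\(m\le\max_\ell n_\ell\) is attainable.  A block family cannot go further.
Its semidefinite image cone is closed
\citep[Theorem~7.3]{li2026information}, so universality would put every
\(vv^\top\) in that cone.  Each \(v\in\R^m\) would then lie in the row space
of one block of \(A\), and some block would have rank \(m\).
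\end{remark}

\begin{theorem}[Exact two-factor capacity]
\label{thm:two}
For the format \((a,b)\) and an integer \(m\ge1\), the following are
equivalent.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
  \item Some channel of visible dimension \(m\) is universal.
  \item Some channel of visible dimension \(m\) is coarsely universal.
  \item Either \(m\le\max\{a,b\}\) or
  \begin{equation}
    \boxed{(m-a+1)(m-b+1)<m.}
    \label{eq:two}
  \end{equation}
\end{enumerate}
In particular \(\capa(a,b)=\ccap(a,b)\), and \eqref{eq:intro-square} holds.
\end{theorem}

For a general format, put \(N=\sum_\ell(n_\ell-1)\) and \(\nu_1=N\).  Let
\(\nu_2\ge\cdots\ge\nu_{N+1}\) list the \(N\) numbers
\[
  n_\ell-h,\qquad 1\le\ell\le k,\quad 2\le h\le n_\ell,
\]
with multiplicity, and put \(\nu_j=0\) for \(j>N+1\).  Define
\(m_\star(\bn)\) as the largest \(m\) such that
\begin{equation}
  \sum_{j=1}^i(m-j)\le\sum_{j=1}^i\nu_j
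  \qquad\text{for all }1\le i\le m.
  \label{eq:majorization}
\end{equation}

\begin{theorem}[Capacity of every tensor format]
\label{thm:all}
Every format satisfies
\begin{equation}
  \boxed{m_\star(\bn)-1\le\capa(\bn)\le\ccap(\bn)\le m_\star(\bn).}
  \label{eq:all}
\end{equation}
If lowering some \(n_\ell\ge2\) by one leaves \(m_\star\) unchanged, then both
capacities equal \(m_\star(\bn)\).
\end{theorem}

\begin{corollary}[Factors of equal size]
\label{cor:equal}
Let \(\bn\) consist of \(k\ge2\) factors of size \(n\ge2\), and put
\(c_0=(k-1)\sqrt{2(n-1)/k}\).  Then
\begin{equation}
  n+c_0-\tfrac72<\capa(\bn)\le\ccap(\bn)\le n+c_0.
  \label{eq:equal}
\end{equation}
For \(k=2\), the capacity is \(m_\star-1\) when \(n=c^2+c+1\) for an integer
\(c\ge1\), and it is \(m_\star\) otherwise.  Thus both ends of \eqref{eq:all}
are attained infinitely often.
\end{corollary}

For large \(n\), counting parameters would allow \(m\approx\sqrt k\,n\).  As a
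numerical illustration, \(m_\star(100,100,100)=m_\star(100,100,99)=115\).
Three factors of size \(100\) therefore have capacity exactly \(115\), against
a parameter bound of \(173\).  Appendix~\ref{app:capacity} derives these
theorems from the results of the next two sections.

\section{The Eigenflag Obstruction}
\label{sec:obstruction}

Let \(\Fl_i(\R^m)\) be the compact manifold of flags
\(E_1\subset\cdots\subset E_i\subset\R^m\) with \(\dim E_j=j\).  Its dimension
is the left side of \eqref{eq:majorization}.  The right side bounds the
dimension of the set of flags that can occur as limits of well-separated
leading eigenspaces in \(\Kcal_A\).

\begin{theorem}[Lower bound for every channel]
\label{thm:obstruction}
Let \(A\) be any channel of format \(\bn\) and visible dimension \(m\), and
let \(1\le i\le m\).  Assume one of the following, and define the
\(m\times m\) matrix \(D_\delta\) accordingly.
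\begin{enumerate}[label=(\roman*),leftmargin=*]
  \item \emph{Graded targets:} \(\sum_{j\le i}(m-j)>\sum_{j\le i}\nu_j\), and
  \(D_\delta=\diag(1,\delta,\ldots,\delta^{i-1})\oplus\delta^iI_{m-i}\).
  \item \emph{Two-level targets:} \(i(m-i)>\sum_{j\le i}\nu_j\), and
  \(D_\delta=I_i\oplus\delta I_{m-i}\).
\end{enumerate}
Then for every orthogonal \(O\) outside a closed set of Haar measure zero,
there is \(C=C(A,O)>0\) such that the targets
\(R_\delta=OD_\delta O^\top\) satisfy
\begin{equation}
  \boxed{
  \inf_{S\in\Kcal_A}\cond(R_\delta^{-1}S)\ge\frac1{C\delta},
  \qquad
  \dai(R_\delta,\Kcal_A)\ge\frac1{\sqrt2}\log\frac1{C\delta}}
  \label{eq:obstruction}
\end{equation}
for all \(0<\delta<1\).  For \(k\ge2\) factors of size \(n\ge2\), case (ii)
applies with some \(i\) whenever \(m\ge n+2\sqrt{(k-1)(n-1)}\).
\end{theorem}

In case (ii), the choice \(P=I\) already gives relative condition number at
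most \(\cond(A^\top A)/\delta\).  Optimizing all the Kronecker factors
improves on it only by a factor independent of \(\delta\).

For two factors, Theorem~\ref{thm:obstruction} leaves one case of
Theorem~\ref{thm:two} undecided, in which the two dimensions agree.  A second
argument excludes it.

\begin{proposition}[The boundary case]
\label{prop:boundary}
If \(m>\max\{a,b\}\) and \((m-a+1)(m-b+1)=m\), then no channel of format
\((a,b)\) and visible dimension \(m\) is coarsely universal.
\end{proposition}

\begin{example}[An image with interior and unbounded error]
\label{ex:interior}
Divide the coordinates of \(\R^{24}\) into three groups of eight.  Let
\(J_1,J_2,J_3:\R^{16}\to\R^{24}\) be the inclusions of the three unions of two
groups.  Through \eqref{eq:dictionary} below, the map
\(\sum_\ell J_\ell x_\ell\) defines a channel of format \((17,17,17)\).  Its
image contains every \(\sum_\ell J_\ell C_\ell J_\ell^\top\) with
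\(C_\ell\succ0\).  These matrices form an open set, because each pair of
coordinates lies in one of the unions.  Yet Corollary~\ref{cor:equal} gives
\(\ccap(17,17,17)\le23\).  The obstruction therefore persists when the image
has full dimension.
\end{example}

The proofs are in Appendix~\ref{app:obstruction}.

\section{Universal Channels}
\label{sec:channels}

We describe channels by second moments.  Every map
\(F:\prod_\ell\R^{n_\ell-1}\to\R^m\) that is affine in each factor can be
written uniquely as
\begin{equation}
  F(x_1,\ldots,x_k)=A^\top\bigl((1,x_1)\otimes\cdots\otimes(1,x_k)\bigr).
  \label{eq:dictionary}
\end{equation}
Let the \(x_\ell\) be independent Gaussian vectors with arbitrary means and
positive definite covariances.  Then
\(P_\ell=\E[(1,x_\ell)(1,x_\ell)^\top]\) is positive definite, and
\[
  \E[FF^\top]=A^\top(P_1\otimes\cdots\otimes P_k)A.
\]
To prove universality, it is enough to obtain a positive multiple of each
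target in this way.  Full column rank of \(A\) then follows automatically.

\subsection{Two factors}

Suppose \(m>\max\{a,b\}\) and \eqref{eq:two} holds.  Put
\[
  r=m-a+1,\qquad s=m-b+1,\qquad \tau=m-r-s.
\]
Then \(r,s\ge2\), \(\tau\ge(r-1)(s-1)\), \(a=1+s+\tau\), and \(b=1+r+\tau\).
Use variables \((\xi,u)\in\R^s\times\R^\tau\) for the first factor and
\((z,v)\in\R^r\times\R^\tau\) for the second.  Arrange the first
\((s-1)(r-1)\) coordinates of \(u\) in an \((s-1)\times(r-1)\) matrix
\(\Theta(u)\), and set
\[
  B(\xi,u)=\begin{pmatrix}\xi_1&0\\0&\Theta(u)\end{pmatrix}\in\R^{s\times r}.
\]

\begin{theorem}[An optimal two-factor channel]
\label{thm:two-construction}
The channel defined by
\begin{equation}
  \boxed{
  F=\bigl(z,\ \ \xi+B(\xi,u)z-\langle u,v\rangle e_1,\ \ u-v\bigr)
  \in\R^r\times\R^s\times\R^\tau}
  \label{eq:two-channel}
\end{equation}
is universal.
\end{theorem}

The last output sees only \(u-v\), so a common mean of \(u\) and \(v\) is
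available to store regression coefficients of the second output on the first.
It holds \((r-1)(s-1)\) of the \(rs\) coefficients.  The residual is made to
have rank at most one, so that the mean of \(F\) can supply it.  The term
\(\langle u,v\rangle\) turns this rank condition into a coercive cubic
equation, which always has a real solution.

\begin{example}[Five dimensions from two factors of size four]
\label{ex:445}
For \(r=s=2\) and \(\tau=1\), the factors have coordinates
\((1,\xi_1,\xi_2,u)\) and \((1,z_1,z_2,v)\), and
\[
  F=\bigl(z_1,\ z_2,\ \xi_1+\xi_1z_1-uv,\ \xi_2+uz_2,\ u-v\bigr).
\]
The matrix \(A\in\R^{16\times5}\) has nine nonzero entries, each \(\pm1\).
Every \(R\in\SPD^5\) equals \(A^\top(X\otimes Y)A\) for some
\(X,Y\in\SPD^4\).  By Theorem~\ref{thm:two}, this is the smallest two-factor
format whose capacity exceeds both factor sizes.
\end{example}

\subsection{Any number of factors}

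\begin{theorem}[Channels from Cholesky columns]
\label{thm:many-construction}
Suppose \(m\ge2\) satisfies \eqref{eq:majorization} for \(\bn\).  Then
\(\bn\) has a universal channel of visible dimension \(m-1\).  Every format
obtained by raising one \(n_\ell\) by one has a universal channel of visible
dimension \(m\).
\end{theorem}

The construction distributes the Cholesky columns of the target among the
factors.  Column \(j\ge2\) has \(m-j\) entries below the diagonal, and its own
factor supplies up to \(\nu_j\) of them.  The rest are stored in the means of
the other factors.  Inequality \eqref{eq:majorization} says that there is
enough room.  Appendix~\ref{app:channels} gives the formula and proves both
theorems.

\section{Discussion}
\label{sec:discussion}

\paragraph{How far completion extends.}
The full cone realizes every target through every channel.  A block family
can do so only up to its largest block size.  Kronecker families can exceed
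their largest factor, but for a fixed number of equal factors the gain has
order \(\sqrt n\).  Allowing any fixed AIRM error gains no dimension with two
factors and at most one dimension in general.

\paragraph{Conditioning.}
The lower bounds concern targets whose condition number grows, and their
constants depend on the channel and the eigenbasis.  They do not prevent a
channel from realizing an open set of targets, as
Example~\ref{ex:interior} shows.  The constructions may use nearly singular
factors, and we have not minimized their distance to a reference.

\paragraph{What remains open.}
With three or more factors, we have not decided between \(m_\star-1\) and
\(m_\star\) for every format.  We also do not determine the threshold for a
random channel or for a direct sum of several Kronecker products.

\section{Reproducibility and Ethics Statements}

\paragraph{Reproducibility.}
No proof depends on numerical computation.  Apart from linear algebra, the
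main theorems use Brouwer's fixed-point theorem, Sard's theorem, and the facts
about semialgebraic dimension stated in Appendix~\ref{app:obstruction}.

\paragraph{Ethics and broader impact.}
The work involves no data or experiments.  Its worst-case bounds should not be
read as a ranking of optimizers in practice.

\appendix

\section{Proofs for the Eigenflag Obstruction}
\label{app:obstruction}

We use three facts about a nonempty semialgebraic set \(X\)
\citep[Section~2.8]{bochnak1998}.  Its image under a semialgebraic map has
dimension at most \(\dim X\).  Its closure has dimension \(\dim X\).  Its
frontier \(\overline X\setminus X\) has dimension less than \(\dim X\).  Flag
manifolds are semialgebraic when subspaces are represented by orthogonal
projectors.  A semialgebraic subset of full dimension has interior, and one of
smaller dimension has measure zero.

A \emph{cell} is a tuple \(c\in\prod_\ell\{1,\ldots,n_\ell\}\).  A
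\emph{staircase} of length \(i\) is a sequence \(\bc=(c_1,\ldots,c_i)\) of
distinct cells such that every initial segment is closed downward in the
coordinatewise order.  For \(g=(g_1,\ldots,g_k)\in\prod_\ell GL(n_\ell)\),
write
\[
  g[c]=g_1e_{c(1)}\otimes\cdots\otimes g_ke_{c(k)}.
\]

\begin{lemma}[Staircase minors]
\label{lem:staircase}
If \(Q\in\R^{m\times d}\) has rank \(m\), there are \(g\) and a staircase of
length \(m\) such that all leading principal minors of
\((Qg[c_1],\ldots,Qg[c_m])\) are nonzero.
\end{lemma}

\begin{proof}
Order the cells lexicographically, and let \(Q_j\) be the first \(j\) rows of
\(Q\).  Each of the finitely many ranks
\(\dim\spn\{Q_jg[c']:c'\le c\}\) is maximal on a nonempty Zariski-open set of
\(g\).  Choose \(g\) in all of these sets, so that the ranks are constant near
\(g\).  Let \(\Delta_j\) be the set of cells \(c\) for which \(Q_jg[c]\) is
not in the span of the earlier vectors.  Since the \(g[c]\) form a basis of
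\(\R^d\), we have \(|\Delta_j|=j\).  A linear relation survives deletion of a
row, so \(\Delta_{j-1}\subset\Delta_j\).

Suppose \(c\notin\Delta_j\).  Near \(g\) there is an identity with smooth
coefficients,
\[
  Q_jg[c]=\sum_{c'\in\Delta_j,\ c'<c}\alpha_{c'}(g)\,Q_jg[c'].
\]
If \(c(\ell)<n_\ell\), add \(\varepsilon\) times column \(c(\ell)+1\) of
\(g_\ell\) to column \(c(\ell)\), and differentiate at \(\varepsilon=0\).  The
left side gives \(Q_jg[c+e_\ell]\).  The right side gives a combination of
vectors \(Q_jg[c']\) and \(Q_jg[c'+e_\ell]\) with \(c'<c\).  All these cells
precede \(c+e_\ell\), so \(c+e_\ell\notin\Delta_j\).  Hence \(\Delta_j\) is
closed downward.  Take \(c_j\) to be the element of
\(\Delta_j\setminus\Delta_{j-1}\).
\end{proof}

\begin{lemma}[Spectral gaps force staircase limits]
\label{lem:gaps}
For \(t=1,2,\ldots\), let \(M_t\in\R^{m\times d}\) satisfy
\(D_t\preceq M_tM_t^\top\preceq K_tD_t\), where
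\(D_t=\diag(d_{t,1},\ldots,d_{t,m})\) has positive nonincreasing entries.
There are \(g\), a staircase of length \(m\), and a subsequence along which
\(M_tg[c_1],\ldots,M_tg[c_m]\) are independent and
\[
  \spn\{M_tg[c_1],\ldots,M_tg[c_j]\}\longrightarrow\spn\{e_1,\ldots,e_j\}
\]
for every \(j<m\) with \(K_td_{t,j+1}/d_{t,j}\to0\).
\end{lemma}

\begin{proof}
Write \(M_t=L_tQ_t\), with \(L_t\) lower triangular and the rows of \(Q_t\)
orthonormal.  Pass to a subsequence with \(Q_t\to Q\), and apply
Lemma~\ref{lem:staircase} to \(Q\).  Put
\(G_t=(Q_tg[c_1],\ldots,Q_tg[c_m])\), and use a superscript \([j]\) for a
leading \(j\times j\) block.  The inverses of \(G_t^{[j]}\) are bounded for
large \(t\).  Taking \(j=m\) gives independence.

The top \(j\) rows of \((M_tg[c_1],\ldots,M_tg[c_j])\) form
\(L_t^{[j]}G_t^{[j]}\).  Since
\(L_t^{[j]}(L_t^{[j]})^\top\succeq d_{t,j}I\), the inverse of this block has
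norm \(O(d_{t,j}^{-1/2})\).  The remaining rows have norm
\(O((K_td_{t,j+1})^{1/2})\).  The column space is thus the graph over
\(\spn\{e_1,\ldots,e_j\}\) of a map of norm
\(O((K_td_{t,j+1}/d_{t,j})^{1/2})\).
\end{proof}

\paragraph{Staircase maps.}
Fix a channel \(A\) and a staircase \(\bc\) of length \(i\).  Put
\(p_\ell=\max_jc_j(\ell)\).  The staircase contains \((1,\ldots,1)\) and
\(p_\ell-1\) further cells on the \(\ell\)-th axis, so
\(\sum_\ell(p_\ell-1)\le i-1\).  Consider the spaces
\[
  E_j=\spn\{A^\top g[c_1],\ldots,A^\top g[c_j]\},\qquad j\le i.
\]
By downward closure, they do not change when \(g_\ell\) is multiplied on the
right by an invertible upper triangular matrix.  They therefore depend only on
the flags spanned by the first \(p_\ell\) columns of each \(g_\ell\).  This
defines a smooth semialgebraic map
\[
  \phi_\bc:\Omega_\bc\to\Fl_i(\R^m),\qquad
  \Omega_\bc\subset\prod_\ell\Fl_{p_\ell}(\R^{n_\ell}),
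\]
on the open, possibly empty, set where \(\dim E_i=i\).  Its domain satisfies
\begin{equation}
  \dim\Omega_\bc\le\sum_\ell\sum_{h=1}^{p_\ell}(n_\ell-h)
  \le\sum_{j=1}^i\nu_j.
  \label{eq:domain-dimension}
\end{equation}
Indeed, the terms with \(h=1\) sum to \(\nu_1\), and at most \(i-1\) other
terms occur.

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
In case (i), let \(\mathcal E\subset\Fl_i(\R^m)\) be the closure of the union
of the images of the finitely many \(\phi_\bc\) of length \(i\).  In case
(ii), let \(\mathcal E\) be the image of that compact set in \(\Gr(i,m)\).
By \eqref{eq:domain-dimension}, \(\mathcal E\) has positive codimension in
both cases.  Exclude those \(O\) whose first \(i\) columns span a flag, or a
subspace, in \(\mathcal E\).  They form a closed null set.

Suppose the first inequality of \eqref{eq:obstruction} fails for every \(C\).
After rescaling, there are \(\delta_t\), \(K_t\), and
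\(S_t=A^\top(\bigotimes_\ell P_{t,\ell})A\) with
\[
  R_{\delta_t}\preceq S_t\preceq K_tR_{\delta_t},\qquad K_t\delta_t\to0.
\]
Apply Lemma~\ref{lem:gaps} to
\(M_t=O^\top A^\top\bigotimes_\ell P_{t,\ell}^{1/2}\), and keep the first
\(i\) cells.  We have \(OM_tg[c]=A^\top g_t[c]\), where
\(g_{t,\ell}=P_{t,\ell}^{1/2}g_\ell\).  The flags spanned by these vectors
thus lie in the image of \(\phi_\bc\).  The gap hypothesis holds for all
\(j\le\min\{i,m-1\}\) in case (i), and for \(j=i\) in case (ii).  Hence \(O\)
is one of the excluded matrices.  The second inequality follows from
\(\dai(R,S)\ge2^{-1/2}\log\cond(R^{-1}S)\).

For equal sizes, \(\sum_{j\le i}\nu_j\le(k+i-1)(n-1)\).  Put \(w=m-n+1\) and
\(i=\lfloor w/2\rfloor\).  The stated bound on \(m\) gives \(w\ge3\) and
\[
  i(w-i)\ge\frac{w^2-1}{4}>\frac{(w-1)^2}{4}\ge(k-1)(n-1).
\]
Adding \(i(n-1)\) to both ends proves the hypothesis of (ii).
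\end{proof}

\paragraph{Two factors.}
Let \(m>\max\{a,b\}\), and put
\[
  r=m-a+1,\qquad s=m-b+1,\qquad i=r+s-1.
\]
Write \(\beta(x,y)=A^\top(x\otimes y)\), and let \(\beta(U,V)\) be the span of
its values on \(U\times V\).  Set
\(D(p,q)=\sum_{h\le p}(a-h)+\sum_{h\le q}(b-h)\).  Expanding the sums gives
\begin{equation}
  D(p,q)-\sum_{j=1}^i(m-j)=m-rs-(p-s)^2
  \qquad\text{when }p+q=i+1.
  \label{eq:defect}
\end{equation}

For the rest of this appendix assume \(m=rs\).  Then
\(a-s=b-r=m-i=(r-1)(s-1)\ge1\).  Call a staircase of length \(i\)
\emph{dominant} if the image of \(\phi_\bc\) has full dimension, and let
\((p,q)=(p_1,p_2)\).  If \(p+q\le i\), then \(p<s\) or \(q<r\).  Raising that
index strictly increases \(D\), and raising indices further until they sum to
\(i+1\) does not decrease it.  By \eqref{eq:defect}, a dominant staircase
must therefore have \((p,q)=(s,r)\).  Its cells form the hook
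\[
  \{(h,1):h\le s\}\cup\{(1,h'):h'\le r\}.
\]
All orderings of the hook have the same domain
\(\Omega\subset\Fl_s(\R^a)\times\Fl_r(\R^b)\), and this product has the same
dimension as \(\Fl_i(\R^m)\).  Let \(U,V\) denote the top spaces of a pair of
flags, and let \(\Omega'\) be the subset of \(\Omega\) on which
\(\dim\beta(U,V)>i\).

\begin{lemma}[A dominant hook does not span its rectangle]
\label{lem:rectangle}
If a dominant staircase exists, then \(\Omega'\) is dense in \(\Omega\).
\end{lemma}

\begin{proof}
The condition \(\dim\beta(U,V)>i\) is Zariski open in bases of \(U\) and
\(V\).  It suffices to find one pair of dimensions \(s,r\) that satisfies it.

Exchanging the factors if necessary, assume \(c_2=(2,1)\).  By Sard's theorem,
\(\phi_\bc\) is a local diffeomorphism at some point, represented by
\(x_1,\ldots,x_s\) and \(y_1,\ldots,y_r\).  The map \(\beta(\cdot,y_1)\) is
injective.  Indeed, a nonzero kernel vector would lie outside \(U\), by
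independence of the hook values.  Adding small multiples of it to \(x_s\)
would then move the point without changing its image.  Likewise,
\(\beta(x_1,\cdot)\) is injective.

The values of \(\beta\) span \(\R^m\), and \(m>b\).  So the vectors \(x\) with
\(\beta(x,\R^b)\subset\beta(x_1,\R^b)\) form a proper subspace.  Perturb
\(x_2\) off this subspace while keeping \(\phi_\bc\) a local diffeomorphism.
Put \(E_2=\spn\{\beta(x_1,y_1),\beta(x_2,y_1)\}\), and define
\[
  f_h:\R^b\to\R^m/E_2,\qquad f_h(y)=\beta(x_h,y)+E_2,\qquad h=1,2.
\]
Their images together span at least \(b+1-2\ge2\) dimensions, because
\(b=s(r-1)+1\ge3\).

The maps \(f_1,f_2\) are linearly independent.  Otherwise some nonzero
\(x\in\spn\{x_1,x_2\}\) has \(\beta(x,\R^b)\subset E_2\).  Every variation of
\(E_2\) induced by \(\phi_\bc\), viewed as a map \(E_2\to\R^m/E_2\), then
sends the nonzero vector \(\beta(x,y_1)\) into \(\beta(\R^a,y_1)/E_2\).  This
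subspace is proper since \(a<m\), contradicting surjectivity of
\(D\phi_\bc\).

We claim that \(f_1(y)\) and \(f_2(y)\) are independent for some \(y\).
Suppose not, and choose \(y_0\) with \(f_1(y_0)\ne0\).  Subtract a multiple of
\(f_1\) from \(f_2\) to obtain \(f\ne0\) with \(f(y_0)=0\).  Polarizing
\(f_1(y)\wedge f(y)=0\) gives \(f_1(y_0)\wedge f(y)=0\) for all \(y\).  Thus
\(f\) takes values in the line through \(f_1(y_0)\).  So does \(f_1\) on the
dense set where \(f\ne0\), and hence everywhere.  This contradicts the
two-dimensional span found above.

We now have two-dimensional spaces \(U'\ni x_1\) and \(V'\ni y_1\) with
\(\dim\beta(U',V')=4\).  Enlarge them one vector at a time while maintaining
\[
  \dim\beta(U',V')\ge\dim U'+\dim V'.
\]
When the inequality is strict, any new vector will do.  Suppose equality
holds and \(\dim U'<s\).  Then \(s\ge3\), so \(a-i=(r-1)(s-2)>0\) and
\(\dim\beta(U',V')\le i<a\).  Since \(\beta(\cdot,y_1)\) is injective, there
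is \(x\) with \(\beta(x,y_1)\notin\beta(U',V')\); add it to \(U'\).  The case
\(\dim V'<r\) is symmetric.  The process ends with
\(\dim\beta(U,V)\ge r+s>i\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
For a dominant staircase, let \(\mathcal G_\bc\) be the graph of
\(\phi_\bc\) over \(\Omega'\).  By Lemma~\ref{lem:rectangle}, its closure in
the product of flag manifolds contains the graph over \(\Omega\).  Let
\(\mathcal E\subset\Fl_i(\R^m)\) be the closure of the union of the images of
the nondominant \(\phi_\bc\) and the projections of the frontiers
\(\overline{\mathcal G_\bc}\setminus\mathcal G_\bc\).  It has positive
codimension.  After an orthogonal change of visible coordinates, we may assume
that the coordinate flag is not in \(\mathcal E\).  Put
\(E=\spn\{e_1,\ldots,e_i\}\).

Suppose \(A\) is coarsely universal.  Then there is \(K\) such that every
target \(R\) admits \(S\in\Kcal_A\) with \(R\preceq S\preceq KR\).  For fixed
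\(\delta\in(0,1)\), apply this to the targets
\(\diag(1,\delta,\ldots,\delta^{i-1})\oplus t^{-1}I_{m-i}\), obtaining factors
\(X_t,Y_t\).  The matrices \(A^\top(X_t^{1/2}\otimes Y_t^{1/2})\) are bounded.
Along a subsequence they converge to a matrix \(M^\delta\) with range \(E\).
The Gram matrix of its first \(i\) rows lies between
\(\diag(1,\ldots,\delta^{i-1})\) and \(K\) times that matrix.

Apply Lemma~\ref{lem:gaps} to these \(i\) rows along a sequence
\(\delta\to0\).  Since \(\mathcal E\) is closed, we can fix \(g\), \(\bc\),
and \(\delta\) such that the vectors \(M^\delta g[c_j]\), \(j\le i\), are
independent and span a flag \(\mathcal F\notin\mathcal E\).  For this
\(\delta\), put \(x_{t,h}=X_t^{1/2}g_1e_h\) and
\(y_{t,h'}=Y_t^{1/2}g_2e_{h'}\).  Then
\begin{equation}
  \beta(x_{t,h},y_{t,h'})\longrightarrow M^\delta g[(h,h')]\in E
  \qquad\text{for all }h,h'.
  \label{eq:all-cells}
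\end{equation}
The pairs of flags \(\omega_t\) spanned by these vectors satisfy
\(\phi_\bc(\omega_t)\to\mathcal F\).  Pass to a subsequence with
\(\omega_t\to\omega\).  Since \(\mathcal F\notin\mathcal E\), the staircase
is dominant and \(\omega\in\Omega'\).

Let \(U,V\) be the top spaces of \(\omega\), and let unit vectors
\(\hat x,\hat y\) span its two lines.  Since \(\omega\in\Omega\), the map
\(\beta(\cdot,\hat y)\) is injective on \(U\), and \(\beta(\hat x,\cdot)\) is
injective on \(V\).  Their smallest singular values stay bounded below near
\(\omega\).  By \eqref{eq:all-cells}, the products
\[
  \norm{x_{t,h}}\norm{y_{t,1}}\quad(h\le s),
  \qquad
  \norm{x_{t,1}}\norm{y_{t,h'}}\quad(h'\le r)
\]
are therefore bounded.  Also \(\norm{x_{t,1}}\norm{y_{t,1}}\) is bounded
below, because \(M^\delta g[c_1]\ne0\).  Rescale \(X_t\) and \(Y_t\) by
reciprocal constants so that \(\norm{x_{t,1}}=1\).  All these vectors are now
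bounded, and along a subsequence they converge to \(x_h\in U\) and
\(y_{h'}\in V\).  The limiting hook values are independent, so the limits are
bases of \(U\) and \(V\).  Now \eqref{eq:all-cells} gives
\(\beta(U,V)\subset E\), which contradicts \(\omega\in\Omega'\).
\end{proof}

\section{Proofs for Universal Channels}
\label{app:channels}

\begin{lemma}[Rank-one regression residual]
\label{lem:rank-one}
Let \(\Gamma\in\R^{s\times r}\) and \(\Lambda\in\R^{\tau\times r}\).  For
every \(\eta\in(0,1]\) there are \(u\in\R^\tau\), \(p\in\R^s\), and
\(q\in\R^r\), bounded independently of \(\eta\), such that
\begin{equation}
  \Gamma-B\bigl(\norm u^2e_1+\eta p,\,u\bigr)-e_1u^\top\Lambda=pq^\top.
  \label{eq:rank-one}
\end{equation}
\end{lemma}

\begin{proof}
Set the coordinates of \(u\) not used in \(\Theta(u)\) to zero.  Separate the
first row and column by writing
\[
  \Gamma=\begin{pmatrix}\gamma&\rho^\top\\ \sigma&\Gamma'\end{pmatrix},
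  \qquad \Lambda=(\Lambda_1,\Lambda'),\qquad p=(p_1,p').
\]
Equation \eqref{eq:rank-one} becomes
\begin{align}
  \bigl(\gamma-\norm u^2-\eta p_1-u^\top\Lambda_1,\ \
  \rho^\top-u^\top\Lambda'\bigr)&=p_1q^\top,
  \label{eq:first-row}\\
  \bigl(\sigma,\ \ \Gamma'-\Theta(u)\bigr)&=p'q^\top.
  \label{eq:other-rows}
\end{align}
If \(\sigma=0\), take \(\Theta(u)=\Gamma'\) and \(p=e_1\), and define \(q\) by
\eqref{eq:first-row}.

Suppose \(\sigma\ne0\).  For \(w\in\R^{r-1}\), put
\[
  q=(1,w),\qquad p'=\sigma,\qquad \Theta(u)=\Gamma'-\sigma w^\top,\qquad
  p_1=\frac{\gamma-\norm u^2-u^\top\Lambda_1}{1+\eta}.
\]
This solves \eqref{eq:other-rows} and the first entry of
\eqref{eq:first-row}.  The remaining equation is \(H(w)=0\), where
\(H(w)=\rho-\Lambda'^\top u-p_1w\).  Uniformly in \(\eta\),
\[
  \langle H(w),w\rangle
  =\frac{\norm\sigma^2}{1+\eta}\norm w^4+O(1+\norm w^3).
\]
This is positive on a sphere whose radius does not depend on \(\eta\).  By
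Brouwer's theorem, a continuous vector field pointing outward on a sphere
vanishes somewhere inside it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two-construction}]
Partition a target \(R\) into blocks of sizes \(r,s,\tau\).

\emph{Adapted coordinates.}
Apply Lemma~\ref{lem:rank-one} with \(\Gamma=R_{21}R_{11}^{-1}\) and
\(\Lambda=R_{31}R_{11}^{-1}\).  Denote the solution by \((\bar u,p,q)\), and
restrict \(\eta\) to a sequence tending to zero along which it converges.  Put
\[
  \bar\xi=\norm{\bar u}^2e_1+\eta p,\qquad
  T=\begin{pmatrix}
    I&0&0\\-B(\bar\xi,\bar u)&I&-e_1\bar u^\top\\0&0&I
  \end{pmatrix},\qquad S=TRT^\top.
\]
Since \(\det T=1\), the matrices \(S\) have a positive definite limit.  By
\eqref{eq:rank-one}, \(S_{21}=p\hat q^\top\) with \(\hat q=R_{11}q\).

\emph{Removing a mean.}
Let \(\alpha,\alpha'\ge0\) be the limits of
\((\hat q^\top S_{11}^{-1}\hat q)^{1/2}\) and
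\((p^\top S_{22}^{-1}p)^{1/2}\).  In the limit, the Schur complement
\(S_{22}-\alpha^2pp^\top\) is positive definite, so \(\alpha\alpha'<1\).  Fix
\(\lambda>\alpha\) with \(\lambda\alpha'<1\).  Let \(S'\) be the leading
\((r+s)\times(r+s)\) block of \(S\), and set
\[
  \mu'=\begin{pmatrix}\hat q/\lambda\\ \lambda p\end{pmatrix},\qquad
  \mu=S\begin{pmatrix}S'^{-1}\mu'\\0\end{pmatrix}
  =\begin{pmatrix}\mu'\\ \mu_3\end{pmatrix},\qquad
  C=S-\mu\mu^\top.
\]
The matrix \(S'-\mu'\mu'^\top\) is block diagonal, and the choice of
\(\lambda\) makes its limit positive definite.  Hence
\(\mu^\top S^{-1}\mu=\mu'^\top S'^{-1}\mu'\) has a limit less than one.  So
\(C\) has a positive definite limit, and \(C_{21}=0\).

For small \(\eta\), put
\(\Sigma=C_{33}-\sum_{h=1}^2C_{3h}C_{hh}^{-1}C_{h3}\succ0\) and
\begin{equation}
  C^{(h)}=\begin{pmatrix}
    C_{hh}&C_{h3}\\C_{3h}&C_{3h}C_{hh}^{-1}C_{h3}+\Sigma/2
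  \end{pmatrix},\qquad h=1,2.
  \label{eq:chordal}
\end{equation}
Both matrices have positive definite limits.  Placed on the blocks
\(\{1,3\}\) and \(\{2,3\}\), they sum to \(C\).

\emph{The two Gaussian factors.}
Let \(\varepsilon=\eta/\lambda\), and let tildes denote centered variables.
Give \((z,v)\) the mean
\((\varepsilon\hat q/\lambda,\ \bar u-\varepsilon\mu_3)\), and give
\((\tilde z,-\tilde v)\) the covariance \(\varepsilon^2C^{(1)}\).
Independently, give \((\xi,u)\) the mean \((\bar\xi,\bar u)\) and a covariance
\(\varepsilon^2W\), still to be chosen.  Substitution in
\eqref{eq:two-channel} gives the exact identity
\begin{equation}
  TF=\varepsilon\mu+(\tilde z,0,-\tilde v)
  +\bigl(0,\ G(\tilde\xi,\tilde u)\bigr),
  \label{eq:exact-expansion}
\end{equation}
where \(G\) is the linear map, depending affinely on \((z,v)\), given by
\[
  G(\tilde\xi,\tilde u)
  =\bigl(\tilde\xi+B(\tilde\xi,\tilde u)z
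  -\langle\tilde u,\bar u+v\rangle e_1,\ \ \tilde u\bigr).
\]
By independence and centering, the three terms in \eqref{eq:exact-expansion}
have zero cross moments.  The last has second moment
\(\varepsilon^2\E[GWG^\top]\) on the blocks \(\{2,3\}\).

As \(\eta\to0\), we have \(z\to0\) and \(v-\bar u\to0\) in mean square.  Thus
\(G\) converges in mean square to a deterministic block triangular matrix with
identity diagonal blocks.  The linear operator \(W\mapsto\E[GWG^\top]\) on
symmetric matrices converges to congruence by that invertible matrix.  For
small \(\eta\), the equation \(\E[GWG^\top]=C^{(2)}\) therefore has a positive
definite solution.  With this choice,
\[
  T\,\E[FF^\top]\,T^\top=\varepsilon^2(\mu\mu^\top+C)
  =\varepsilon^2TRT^\top,
\]
so \(\E[FF^\top]=\varepsilon^2R\).
\end{proof}

\begin{lemma}[First-order realization suffices]
\label{lem:first-order}
Let \(F\) be as in \eqref{eq:dictionary}.  Suppose there are \(\bar x\),
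\(\dot x\), and \(C_1,\ldots,C_k\succeq0\), depending continuously on
\(R\in\SPD^m\), such that \(F(\bar x)=0\) and
\[
  R=\mu\mu^\top+\sum_\ell D_\ell F(\bar x)\,C_\ell\,D_\ell F(\bar x)^\top,
  \qquad \mu=DF(\bar x)\dot x.
\]
Here \(D_\ell\) is the derivative in the \(\ell\)-th factor.  Then the channel
of \(F\) is universal.
\end{lemma}

\begin{proof}
Take independent Gaussians with means
\(\bar x_\ell+\varepsilon\dot x_\ell\) and covariances
\(\varepsilon^2(C_\ell+\varepsilon I)\).  Put
\(\Phi_\varepsilon(R)=\varepsilon^{-2}\E[FF^\top]\).  This map is continuous
and takes values in \(\Kcal_A\).  Expanding the polynomial \(F\) at \(\bar x\)
gives \(\Phi_\varepsilon(R)=R+O(\varepsilon)\), uniformly on compact sets.
Given \(R_\star\), take a closed Frobenius ball around it inside \(\SPD^m\).
For small \(\varepsilon\), the map
\(R\mapsto R_\star+R-\Phi_\varepsilon(R)\) sends this ball into itself.  A
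fixed point satisfies \(\Phi_\varepsilon(R)=R_\star\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many-construction}]
By Remark~\ref{rem:trivial} we may assume \(m>\max_\ell n_\ell\).  The first
inequality in \eqref{eq:majorization} gives \(m\le N+1\), and
\(\nu_2=\max_\ell n_\ell-2<m-2\).  Let \(i\) be the largest index in
\(\{2,\ldots,m\}\) with \(\nu_i<m-i\).  Then \(i<m\), and
\(m-i-1\le\nu_{i+1}\le\nu_i\le m-i-1\).

\emph{Assigning coordinates.}
Let \(\ell(j)\) be the factor that contributed the entry \(\nu_j\).  Put
\[
  J_\ell=\{j:2\le j\le i,\ \ell(j)=\ell\},\qquad
  \tau_\ell=n_\ell-1-|J_\ell|,\qquad
  I_\ell=J_\ell\cup\{m-\tau_\ell+1,\ldots,m\}.
\]
If \(\tau_\ell\ge1\), the largest unused entry of factor \(\ell\) is
\(\tau_\ell-1\).  Hence \(\max_\ell\tau_\ell=\nu_{i+1}+1=m-i\).  It follows
that \(|I_\ell|=n_\ell-1\), that the \(I_\ell\) cover \(\{2,\ldots,m\}\), and
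that each \(j\in\{2,\ldots,i\}\) belongs only to \(I_{\ell(j)}\).  For such
\(j\), exactly \(\nu_j\) elements of \(I_{\ell(j)}\) exceed \(j\).

Regard \(x_\ell\) as a vector of \(\R^{\{2,\ldots,m\}}\) supported on
\(I_\ell\).  Define
\[
  Z=\Bigl\{x:\sum_\ell x_\ell=0\Bigr\},\qquad
  \mathcal P=\{(h,j):2\le j\le i,\ j<h\le m,\ h\notin I_{\ell(j)}\}.
\]
By \eqref{eq:majorization},
\[
  |\mathcal P|=\sum_{j=2}^i(m-j-\nu_j)\le N-(m-1)=\dim Z.
\]
Choose independent linear functionals \(\vartheta_{hj}\) on \(Z\), indexed by
\(\mathcal P\).  On \(Z\), each factor is a linear function of the others.
We can therefore extend \(\vartheta_{hj}\) to a linear functional that does
not involve \(x_{\ell(j)}\).  The map
\begin{equation}
  F(x)=\sum_\ell x_\ell
  +\sum_{(h,j)\in\mathcal P}\vartheta_{hj}(x)\,(x_{\ell(j)})_j\,e_h
  \label{eq:many-channel}
\end{equation}
is then affine in each factor.  If \(\bar x\in Z\), then
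\((\bar x_{\ell(j)})_j=0\) for \(2\le j\le i\).  Consequently \(F(\bar x)=0\)
and
\begin{equation}
  D_\ell F(\bar x)e_j
  =e_j+\sum_{h:(h,j)\in\mathcal P}\vartheta_{hj}(\bar x)e_h,
  \qquad j\in I_\ell.
  \label{eq:many-derivative}
\end{equation}

\emph{Realizing a target.}
Let \(R=LL^\top\) be the Cholesky factorization of a target indexed by
\(\{2,\ldots,m\}\).  Let \(L_\ell\) consist of the columns of \(L\) in
\(I_\ell\), and let \(L_{\ell\ell}\) be its square submatrix on the rows
\(I_\ell\).  The latter is lower triangular and invertible.  The matrix
\(L_\ell L_{\ell\ell}^{-1}\) equals the identity on the rows \(I_\ell\).  Its
other nonzero entries have \(h>j\) and \(h\notin I_\ell\), which forces
\(j\in J_\ell\) and \((h,j)\in\mathcal P\).

Using a linear right inverse of \((\vartheta_{hj})\), choose \(\bar x\in Z\)
continuously in \(R\) so that \eqref{eq:many-derivative} gives
\(D_\ell F(\bar x)=L_\ell L_{\ell\ell}^{-1}\) for every \(\ell\).  Assign each
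\(j\in\{2,\ldots,m\}\) to one fixed \(\ell\) with \(j\in I_\ell\).  Let
\(C_\ell\) be the sum of \((L_{\ell\ell}e_j)(L_{\ell\ell}e_j)^\top\) over the
indices assigned to \(\ell\).  Then
\[
  \sum_\ell D_\ell F(\bar x)\,C_\ell\,D_\ell F(\bar x)^\top=LL^\top.
\]
Lemma~\ref{lem:first-order}, with \(\dot x=0\), proves universality in
dimension \(m-1\).

\emph{One more coordinate.}
Add a scalar variable \(\zeta\) to any factor, and put
\(\widehat F=(\zeta,F)\).  Write \(R\in\SPD^m\) as
\(\mu\mu^\top+(0\oplus R')\), where \(\mu\) is its first Cholesky column.
Choose \(\bar x\) and the \(C_\ell\) for \(R'\) as above, extending them by
zero in the new variable.  The range of \(DF(\bar x)\) contains all Cholesky
columns of \(R'\), so \(D\widehat F(0,\bar x)\) is onto.  Its pseudoinverse
applied to \(\mu\) gives a continuous choice of \(\dot x\).
Lemma~\ref{lem:first-order} applies again.
\end{proof}

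\section{Proofs of the Capacity Formulas}
\label{app:capacity}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Clearly (A) implies (B).  Remark~\ref{rem:trivial} and
Theorem~\ref{thm:two-construction} show that (C) implies (A).

Suppose (C) fails.  Then \(r=m-a+1\) and \(s=m-b+1\) are at least two, and
\(rs\ge m\).  Proposition~\ref{prop:boundary} excludes (B) when \(rs=m\), so
assume \(rs>m\).  If \(m\ge a+b\), Theorem~\ref{thm:obstruction}(i) applies
with \(i=1\).  Otherwise \(i=r+s-1\le m\le N+1\), and
\(\sum_{j\le i}\nu_j=D(p,q)\) for some \(p+q=i+1\).  By \eqref{eq:defect},
Theorem~\ref{thm:obstruction}(i) applies with this \(i\).  So (B) fails in
every case.

For \(a=b=n\) and \(m=n+c\), inequality \eqref{eq:two} reads
\(c^2+c+2\le n\).  This gives \eqref{eq:intro-square}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
If \(m>m_\star\), some inequality in \eqref{eq:majorization} fails, and
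Theorem~\ref{thm:obstruction}(i) excludes coarse universality.  The lower
bound is the first assertion of Theorem~\ref{thm:many-construction}.  The
equality criterion follows by applying its second assertion to the lowered
format.  The case \(m_\star=1\) is covered by Remark~\ref{rem:trivial}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Write \(m=n+c\) with \(c\ge0\).  Then \(m-1-\nu_1=c-(k-1)(n-1)\).  For
\(1\le j\le N\), we have \(\nu_{j+1}=n-1-\lceil j/k\rceil\), so
\[
  m-(j+1)-\nu_{j+1}=c-\lfloor j(k-1)/k\rfloor.
\]
As \(j\) runs over the positive integers, the floor is nondecreasing.  It
takes each positive multiple of \(k-1\) twice and every other nonnegative
integer once.  When \(c\le(k-1)(n-1)\), all positive differences occur at
indices with \(j<N\) and \(j+1<m\).  Summing them shows that
\eqref{eq:majorization} is equivalent to
\begin{equation}
  \frac{c(c+1)}2+\sum_{h\ge0}\max\{c-h(k-1),0\}\le(k-1)(n-1).
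  \label{eq:equal-condition}
\end{equation}
When \(c>(k-1)(n-1)\), both conditions fail.

Comparison with an integral places the sum over \(h\) between
\(c^2/(2(k-1))\) and \(c^2/(2(k-1))+c\).  The left side of
\eqref{eq:equal-condition} therefore lies between
\[
  \frac{kc^2}{2(k-1)}\qquad\text{and}\qquad\frac{k(c+3/2)^2}{2(k-1)},
\]
while the right side equals \(kc_0^2/(2(k-1))\).  The condition thus forces
\(c\le c_0\).  It holds for \(c=0\) and whenever \(0\le c\le c_0-3/2\).  Hence
\(n+c_0-5/2<m_\star\le n+c_0\), and \eqref{eq:all} gives \eqref{eq:equal}.

For \(k=2\), condition \eqref{eq:equal-condition} is \(c^2+c+1\le n\).
Comparing it with \(c^2+c+2\le n\) proves the last statement.
\end{proof}

\end{document}
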